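\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\hg}{h_{\mathrm{gr}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact energy barrier between typical solutions of model RB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu, Zhang, Liu and Gong proved that near the satisfiability threshold $r^*$ the solutions of model RB fall into many distant clusters. We determine how many violated constraints must be tolerated before typical clusters merge. Under the usual conditions $\alpha>1/k$ and $p<1-1/k$, and for every $r<r^*$, the energy barrier between two random solutions is $(\hg+o(1))M$ with high probability. Here $M$ is the number of constraints and $\hg$ is an explicit integral, positive exactly when $r>r^*/k$. It is also the fraction of constraints violated by the greedy algorithm. The upper bound holds for all pairs of solutions. The lower bound holds between almost every solution and all solutions at linear distance from it, and for $r>r^*/k$ it is strictly larger than the bound obtained by counting pairs of assignments. At every density, satisfiable or not, we also show that $\hg$ is the threshold energy for paths that replace all their values many times.
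\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of $N$ discrete variables that meet $M$ given constraints. Counting violated constraints turns the set of assignments into an energy landscape, with the solutions at level zero. For random instances, the cavity method predicts that the solutions break into many distant clusters well before they disappear \cite{KMRSZ}. Distance is one measure of the separation between two clusters. Another is the \emph{energy barrier}: the least number of violated constraints that one must tolerate to walk from one cluster to the other, changing one variable at a time.

Separation in distance was proved for random $k$-SAT in \cite{MMZ,ART}. Barriers of linear height were proved for $k$-SAT and coloring by Achlioptas and Coja-Oghlan \cite{ACO}, and for regular linear systems by Kaski \cite{Kaski}. For $k$-SAT they have recently been established even below the rigidity transition \cite{WYYZ}. These results give the order of the barrier but not its leading constant. The usual lower bound observes that a path must cross every Hamming sphere around its starting point, and estimates the lowest energy on one such sphere. This is the zero-temperature form of the Franz--Parisi potential \cite{FP}. It need not be sharp, because the best points of successive spheres need not form a path.

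We study model RB \cite{XuLi}, a random CSP whose domain grows with $N$. Xu, Zhang, Liu and Gong \cite{XZLG} counted pairs of solutions at each distance. They deduced that, in an interval of densities $(\hat r,r^*)$ ending at the satisfiability threshold, the solutions split into regions at linear distance from each other. They also showed that the logarithm of the number of regions is asymptotically at least half that of the number of solutions. Xu and Zhang \cite{XZ} later treated the planted model. They found a distance gap around the planted solution for $r>\alpha/(kp)$, and counted assignments by their energy and their distance from it. Neither paper determines a barrier, and we know of no standard random CSP for which the leading constant of the barrier between distant solutions has been determined.

We find how far the clustering of \cite{XZLG} persists when violated constraints are allowed. Our results involve the constant $\hg$ of Eq.~\eqref{eq:hg}, which is the fraction of constraints that the greedy algorithm violates. Both hold with high probability.
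\begin{itemize}
\item Let $\alpha>1/k$, $p<1-1/k$ and $r<r^*$. If a fixed fraction $h<\hg$ of the constraints may be violated, almost every solution remains cut off from all solutions at linear distance. If $h>\hg$, all solutions are connected (Theorem~\ref{thm:barrier}). The exponent of the number of clusters thus stays at its largest possible value for $0\le h<\hg$ and then drops to zero (Corollary~\ref{cor:count}).
\item For all parameters, a path can replace all its values by fresh ones any fixed number of times if $h>\hg$, but only a bounded number of times if $h<\hg$ (Theorem~\ref{thm:renew}).
\end{itemize}

Several earlier ideas are close to ours. The density $r^*/k$, where $\hg$ becomes positive, is known as the threshold for backtrack-free search \cite{LLX}. The Gaussian analogue of $\hg$ is the greedy value for dense submatrices \cite{GL}. Bhamidi, Gamarnik and Gong \cite{BGG} proved that value optimal for online algorithms, using the branching overlap gap of Huang and Sellke \cite{HS}. Their argument needs a branching tree of assignments, which a single path does not supply. Links between connectivity and algorithmic thresholds have been explored by physics methods in \cite{KD,Barbier}.

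Our proof borrows three devices. The transfer from planted to typical solutions comes from \cite{ACO}. Selecting points of a path by their overlap with the points already selected comes from \cite{Wein,BH}. Weighing the size of a set against the constraints inside it is familiar from sparse random graphs \cite{SS}. The new step is a potential that follows many overlap scales at once and increases at successive last exit times. It applies to paths of any length, including paths that return to earlier values.

Section~\ref{sec:model} defines the model and the greedy energy. Section~\ref{sec:main} states and proves the results, and Sec.~\ref{sec:end} discusses what remains open. Two calculations are left to the appendices.

\section{Model RB and the greedy energy}\label{sec:model}

Fix an integer $k\ge2$ and numbers $\alpha>0$, $r>0$ and $0<p<1$. The variables $1,\dots,N$ take values in a domain $D$ of size $d=N^\alpha$. An instance has $M=rN\ln N$ independent constraints, each drawn in two steps:
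\begin{enumerate}
\item its \emph{scope} is a uniformly random set of $k$ variables;
\item its \emph{forbidden set} is a uniformly random set of $pd^k$ of the $d^k$ value patterns on the scope.
\end{enumerate}
We treat $d$, $M$ and $pd^k$ as integers, since rounding only affects lower-order terms. The \emph{energy} $H(x)$ of an assignment $x\in D^N$ is the number of constraints it violates, and a \emph{solution} has energy zero. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. Put
\[
\lambda=-\ln(1-p),\qquad \gamma=\frac{\alpha}{r}=\frac{N\ln d}{M},\qquad r^*=\frac{\alpha}{\lambda}.
\]

The number $X$ of solutions has mean $\E X=d^N(1-p)^M$. We use one result from the literature. Xu and Li \cite{XuLi} proved that if
\begin{equation}\label{eq:cond}
\alpha>1/k,\qquad p<1-1/k,\qquad r<r^*,
\end{equation}
then $\E(X^2)/(\E X)^2\to1$. By Chebyshev's inequality, \eqref{eq:cond} therefore gives
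\begin{equation}\label{eq:X}
X/\E X\to1\quad\text{in probability.}
\end{equation}

We also need two elementary facts about the scopes. By the Chernoff bound, w.h.p.\ every variable lies in $O(\ln N)$ scopes. Moreover, for each fixed $\eta>0$, w.h.p.
\begin{equation}\label{eq:scopes}
\text{every set $S$ of variables contains at most }\big[(|S|/N)^k+\eta\big]M\text{ scopes.}
\end{equation}
Indeed, a scope lies in $S$ with probability at most $(|S|/N)^k$. By Hoeffding's inequality, \eqref{eq:scopes} fails with probability at most $2^Ne^{-2\eta^2M}\to0$.

Define the lower-tail rate function
\[
I(f)=f\ln\frac fp+(1-f)\ln\frac{1-f}{1-p}\quad(0\le f\le p),\qquad I(f)=0\quad(p\le f\le1).
\]
On $[0,p]$ it decreases strictly from $\lambda$ to $0$. Let $\psi:[0,\lambda]\to[0,p]$ be its inverse, and put $\psi(c)=0$ for $c>\lambda$. Note that $\psi(I(f))\le f$ for all $f\in[0,1]$. The \emph{greedy energy} is
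\begin{equation}\label{eq:hg}
\hg=\int_0^1\psi(\theta(s))\,ks^{k-1}\,ds,\qquad\text{where}\quad\theta(s)=\frac{\gamma}{ks^{k-1}}.
\end{equation}

The name comes from the following algorithm. Assign the variables in order, giving each the value that violates the fewest of the constraints it completes. Variable $sN$ completes about $ks^{k-1}M/N=\ln d/\theta(s)$ constraints, and the best of its $d$ values violates a fraction close to $\psi(\theta(s))$ of them. The output has energy $(\hg+o(1))M$ w.h.p., as we check in Appendix~\ref{app:greedy}.

We have $\hg>0$ exactly when $\theta(1)<\lambda$, that is, when $r>r^*/k$. In the example $k=2$, $p=0.4$ of \cite{XZLG}, the barrier below is thus of order $M$ for $r>0.5\,r^*$, whereas $\hat r\approx0.8815\,r^*$.

\section{Energy barriers of model RB}\label{sec:main}

A \emph{path} is a sequence of assignments $x_0,\dots,x_L$ in which consecutive terms differ in at most one variable. Its length is unrestricted, and its \emph{height} is $\max_tH(x_t)$. The \emph{barrier} $B(\sigma,\tau)$ is the least height of a path between $\sigma$ and $\tau$.

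\begin{theorem}\label{thm:barrier}
Assume \eqref{eq:cond} and fix $\eps>0$. There is $\kappa>0$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] All solutions $\sigma,\tau$ satisfy $B(\sigma,\tau)\le(\hg+\eps)M$.
\item[(b)] For all but a fraction $e^{-\kappa M}$ of the solutions $\sigma$, every solution $\tau$ at Hamming distance at least $\eps N$ from $\sigma$ satisfies $B(\sigma,\tau)\ge(\hg-\eps)M$.
\end{enumerate}
In particular, $B(\sigma,\tau)/M\to\hg$ in probability for two independent uniformly random solutions.
\end{theorem}

For $h\ge0$, the condition $B(\sigma,\tau)\le hM$ is an equivalence relation on solutions. Let $\mathcal N(h)$ be the number of its classes, so that $\mathcal N(0)$ is the number of clusters in the sense of \cite{XZLG}.

\begin{corollary}\label{cor:count}
Assume \eqref{eq:cond} and fix $h$. If $0\le h<\hg$, then
\[
\frac{\ln\mathcal N(h)}{N\ln N}\to\alpha+r\ln(1-p)\quad\text{in probability.}
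\]
If $h>\hg$, then $\mathcal N(h)=1$ w.h.p.
\end{corollary}

The second theorem does not refer to solutions. Say that a path \emph{renews $\ell$ times} if there are times $0=T_0<T_1<\dots<T_\ell=L$ such that, for each $n\in\{1,\dots,\ell\}$, the assignments $x_t$ and $x_u$ differ in every variable whenever $t\le T_{n-1}$ and $u\ge T_n$.

\begin{theorem}\label{thm:renew}
Fix any $k\ge2$, $\alpha>0$, $r>0$, $0<p<1$ and $\eps>0$.
\begin{enumerate}
\item[(a)] For every fixed $\ell$, w.h.p.\ some path that renews $\ell$ times has height at most $(\hg+\eps)M$.
\item[(b)] There is $\ell$, independent of $N$, such that w.h.p.\ every path that renews $\ell$ times has height at least $(\hg-\eps)M$.
\end{enumerate}
\end{theorem}

We prove the lower bounds first. They are trivial when $\hg=0$, so we assume $r>r^*/k$ until Sec.~\ref{sec:upper}.

\subsection{A first moment bound for many assignments}

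A \emph{literal} is a pair consisting of a variable and a value. We identify an assignment with its set of $N$ literals, and write $\|U\|=|U|/N$ for any set $U$ of literals. Thus $\|x\cap y\|$ is the overlap of the assignments $x$ and $y$.

A \emph{tuple} is a constraint together with one literal on each variable of its scope. Each tuple is either forbidden or allowed. Let $\T(U)$ be the set of tuples whose literals all lie in $U$. Then
\begin{equation}\label{eq:T}
\T(U\cap U')=\T(U)\cap\T(U'),\qquad \T(U\cup U')\supseteq\T(U)\cup\T(U').
\end{equation}
For an assignment $x$, the set $\T(x)$ has $M$ elements, of which $H(x)$ are forbidden.

Let $\F$ be a family of sets of literals. Put two tuples in the same \emph{class} if they belong to the same sets $\T(F)$, $F\in\F$. Let $f(C)$ be the fraction of forbidden tuples in a class $C$, and give each $\xi\in C$ the \emph{cost}
\[
c(\xi)=I(f(C))\in[0,\lambda].
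\]
If an assignment $x$ belongs to $\F$, then $\T(x)$ is a union of classes. Hence
\begin{equation}\label{eq:energy}
H(x)=\sum_{C\subseteq\T(x)}|C|f(C)\ \ge\sum_{\xi\in\T(x)}\psi(c(\xi)).
\end{equation}
If $x\in\F$ is a solution, every tuple of $\T(x)$ has cost $\lambda$.

Call $\F$ \emph{$K$-bounded} if it has at most $K$ members and each member has at most $K$ literals on each variable. Let $\sigma$ be a solution or the empty set. We call $\sigma$ \emph{$(K,\eta)$-good} if, for every $K$-bounded family $\F$ with $\sigma\in\F$ and every $W\in\F$,
\begin{equation}\label{eq:good}
\frac1M\sum_{\xi\in\T(W)\setminus\T(\sigma)}c(\xi)\ \le\ \gamma\,\|W\setminus\sigma\|+\eta .
\end{equation}
In words, each literal outside $\sigma$ can pay for a cost of at most $\ln d$.

\begin{lemma}\label{lem:good}
Fix $K$ and $\eta>0$. The empty set is $(K,\eta)$-good w.h.p. Under \eqref{eq:cond}, w.h.p.\ all but a fraction $e^{-\eta M/2}$ of the solutions are $(K,\eta)$-good.
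\end{lemma}

\begin{proof}
Fix the scopes and $\sigma$. If $\sigma$ is an assignment, condition on its being a solution. The forbidden sets remain independent, and each is uniform among those that avoid the tuple of $\sigma$.

The set $\T(W)\setminus\T(\sigma)$ is a union of at most $2^K$ classes, each of size at most $K^kM$. By \eqref{eq:T}, these classes are determined by $W$ and the sets $F\cap W$, $F\in\F$. For a given $w=|W\setminus\sigma|$, the number of choices of these data is at most
\[
2^N\cdot(K+1)^Nd^{\,w}\cdot2^{K^2N}=d^{\,w}e^{o(M)} .
\]
The three factors count the choices of $W\cap\sigma$, of $W\setminus\sigma$, and of $K$ subsets of $W$.

Fix one choice, and let $Z=\sum_C|C|I(f(C))$, the sum being over these classes. Inequality \eqref{eq:good} says that $Z\le w\ln d+\eta M$. Suppose first that tuples are forbidden independently with probability $p$. Then $f(C)$ takes each of its $|C|+1$ values $f$ with probability at most $e^{-|C|I(f)}$, so
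\[
\E e^Z\le\prod_C(|C|+1)=e^{o(M)} .
\]
In the actual model, $Z$ involves at most $K^k$ tuples of each constraint. When these are revealed one by one, each is forbidden with conditional probability $p+O(d^{-k})$. The probability of any joint outcome is therefore at most $(1+o(1))^M=e^{o(M)}$ times its probability in the independent model. So $\E e^Z\le e^{o(M)}$ here too, and
\[
\Pr(Z>w\ln d+\eta M)\le d^{-w}e^{-\eta M+o(M)} .
\]

Summing over the choices and over $w\le KN$, we find that $\sigma$ fails to be good with probability at most $e^{-\eta M+o(M)}$. This proves the first claim. It also bounds the expected number of solutions that are not good by $e^{-\eta M+o(M)}\E X$. Markov's inequality and \eqref{eq:X} give the second claim.
\end{proof}

The simplest use of \eqref{eq:good} takes $\F=\{\sigma,x\}$, where $x$ is a point of the path at overlap $s$ with $\sigma$. This is the pair count, and the best bound it gives on the height divided by $M$ is
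\begin{equation}\label{eq:pair}
h_{\mathrm{pair}}=\sup_{0\le s<1}\,(1-s^k)\,\psi\Big(\frac{\gamma(1-s)}{1-s^k}\Big).
\end{equation}
Appendix~\ref{app:convex} shows that $h_{\mathrm{pair}}<\hg$. To reach $\hg$ we use many points of the path, together with the following consequence of the convexity of $\psi$. It is also proved in Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:type}
Let $r>r^*/k$ and $\eps>0$. There are constants $R>0$ and $0<s_1<\dots<s_m<1$, with $\theta_j:=\theta(s_j)$ and $\theta_1=\lambda$, for which the following holds. For any family $\F$ and any assignment $x\in\F$ with $H(x)\le(\hg-\eps)M$, some $j$ satisfies
\begin{equation}\label{eq:type}
\frac1M\sum_{\xi\in\T(x)}\min\{c(\xi),\theta_j\}\ \ge\ \theta_js_j^k+\gamma(1-s_j)+R .
\end{equation}
\end{lemma}

We call such a $j$ a \emph{type} of $x$. To interpret \eqref{eq:type}, cap all costs at $\theta_j$. A part of $x$ with $s_jN$ literals then carries at most about $\theta_js_j^kM$ of the cost, and the other literals can pay for only $\gamma(1-s_j)M$. So attaching $x$ to a set that it overlaps in $s_jN$ literals creates a deficit of about $RM$. We shall add up these deficits along the path until \eqref{eq:good} fails. The difficulty is that the type may change from point to point.

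\subsection{A potential along the path}

Take $R$, $m$, $s_j$ and $\theta_j$ from Lemma~\ref{lem:type}. Put $\theta_{m+1}=0$ and $\Delta_i=\theta_i-\theta_{i+1}>0$, so that $\sum_{i\ge j}\Delta_i=\theta_j$. Choose constants
\begin{equation}\label{eq:const}
n_0=\Big\lceil\frac{4(\lambda+\gamma)}R\Big\rceil+2,\qquad K=2n_0m^{n_0}+1,\qquad 0<\eta\le\frac{R}{4(\lambda+1)} .
\end{equation}
This subsection is deterministic. We assume that $N\ge4\gamma/R$, that \eqref{eq:scopes} holds, and that $\sigma$, a solution or the empty set, is $(K,\eta)$-good. We fix a path $x_0,\dots,x_L$ of height at most $(\hg-\eps)M$.

A \emph{state} is a list $\W=(W_i,b_i)_{i=1}^m$, where the $W_i$ are sets of literals contained in $W_m$ and $b_i\in[0,1]$. Its \emph{exit time} is the least $t\in\{0,\dots,L\}$ such that
\[
\|x_u\cap W_m\|\le b_m\quad\text{for all }u\ge t .
\]
The exit time exists if and only if $\|x_L\cap W_m\|\le b_m$. A sequence $j_1,j_2,\dots$ in $\{1,\dots,m\}$ defines a \emph{run} as follows.
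\begin{enumerate}
\item The state $\W^0$ has $W_i=\emptyset$ and $b_i=0$ for all $i$. Its exit time is $t_0=0$.
\item Suppose $\W^{n-1}=(W_i,b_i)_i$ has exit time $t_{n-1}$. To obtain $\W^n$, replace $(W_i,b_i)$ by $(W_m\cup x_{t_{n-1}},\,s_{j_n})$ for every $i\ge j_n$, and keep the pairs with $i<j_n$.
\item If $\W^n$ has an exit time, call it $t_n$ and continue. Otherwise the run \emph{halts at $n$}.
\end{enumerate}

Whenever $t_n$ exists, the state $\W^n$ satisfies
\begin{equation}\label{eq:inv}
\|x_u\cap W_i\|\le b_i\ \text{ for all $i$ and all }u\ge t_n,\qquad\quad
\|x_{t_n}\cap W_m\|\ge b_m-\frac1N .
\end{equation}
This is clear for $n=0$. For $n\ge1$ we have $\|x_{t_{n-1}}\cap W_m\|=1>b_m$, so $t_n>t_{n-1}$. The first inequality then holds for $i<j_n$ by induction, and for $i\ge j_n$ by the definition of $t_n$. By the minimality of $t_n$ we have $\|x_{t_n-1}\cap W_m\|>b_m$. One step changes at most one literal, which gives the second inequality.

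Runs are defined without reference to costs, so we can collect all of them before choosing one. Let $\F$ consist of $\sigma$ and, for every run and every $n\in\{1,\dots,n_0\}$ for which $\W^n$ is defined, the assignment $x_{t_{n-1}}$ and the set $W_m$ of $\W^n$. Each member is a union of at most $n_0$ assignments, and there are at most $K$ members. Thus $\F$ is $K$-bounded. For the rest of this subsection, costs and types refer to this $\F$.

Slice the costs into layers by setting
\[
g_i(U)=\frac1M\sum_{\xi\in\T(U)}\big[\min\{c(\xi),\theta_i\}-\min\{c(\xi),\theta_{i+1}\}\big].
\]
Each summand lies in $[0,\Delta_i]$. So $g_i$ is nondecreasing in $U$, and \eqref{eq:T} and \eqref{eq:scopes} give
\begin{align}
g_i(U\cup U')&\ge g_i(U)+g_i(U')-g_i(U\cap U'),\label{eq:super}\\
g_i(U)&\le\Delta_i\big(\|U\|^k+\eta\big)\quad\text{if $U$ is contained in an assignment.}\label{eq:cap}
\end{align}
The \emph{potential} of a state is
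\[
\Phi(\W)=\sum_{i=1}^m\big[g_i(W_i)-\Delta_ib_i^k\big]-\gamma\big(\|W_m\|-b_m\big).
\]

\begin{lemma}\label{lem:run}
Some run with $j_1=1$ halts at an $n$ with $1\le n<n_0$, in a state $\W^n=(W_i,b_i)_i$ such that
\begin{equation}\label{eq:sandwich}
\Phi(\W^1)+(n-1)\frac R2\ \le\ \Phi(\W^n)\ \le\ \sum_{i=1}^m\Delta_i(z_i^k-b_i^k)-\gamma(z_m-b_m)+\frac R4 ,
\end{equation}
where $z_i=\|W_i\cap\sigma\|$.
\end{lemma}

\begin{proof}
Set $j_1=1$. For $2\le n\le n_0$, as long as $t_{n-1}$ exists, let $j_n$ be a type of $x_{t_{n-1}}$. Lemma~\ref{lem:type} provides one, since $x_{t_{n-1}}\in\F$. We prove \eqref{eq:sandwich} for every $n\in\{1,\dots,n_0\}$ for which $\W^n$ is defined.

\emph{The left inequality.} Let $n\ge2$, and write $\W^{n-1}=(W_i,b_i)_i$, $x=x_{t_{n-1}}$ and $j=j_n$. For $i\ge j$, monotonicity together with \eqref{eq:super}, \eqref{eq:cap} and \eqref{eq:inv} gives
\[
g_i(W_m\cup x)\ \ge\ g_i(W_i\cup x)\ \ge\ g_i(W_i)+g_i(x)-\Delta_i(b_i^k+\eta).
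\]
So the $i$th term of the sum in $\Phi$ increases by at least $g_i(x)-\Delta_is_j^k-\Delta_i\eta$. The terms with $i<j$ do not change. By the second part of \eqref{eq:inv},
\[
\|W_m\cup x\|-s_j=\|W_m\|+1-\|x\cap W_m\|-s_j\ \le\ \big(\|W_m\|-b_m\big)+(1-s_j)+\frac1N .
\]
The sum $\sum_{i\ge j}g_i(x)$ is the left side of \eqref{eq:type}. Therefore
\[
\Phi(\W^n)-\Phi(\W^{n-1})\ \ge\ \sum_{i\ge j}g_i(x)-\theta_js_j^k-\gamma(1-s_j)-\lambda\eta-\frac\gamma N\ \ge\ R-\lambda\eta-\frac\gamma N\ \ge\ \frac R2 .
\]

\emph{The right inequality.} Now write $\W^n=(W_i,b_i)_i$. The difference $g_i(W_i)-g_i(W_i\cap\sigma)$ is a sum over $\T(W_i)\setminus\T(\sigma)$, which is contained in $\T(W_m)\setminus\T(\sigma)$. The $m$ layers of a tuple add up to its cost. Applying \eqref{eq:good} to $W_m\in\F$, and then \eqref{eq:cap}, we get
\begin{align*}
\sum_ig_i(W_i)&\le\sum_ig_i(W_i\cap\sigma)+\gamma\big(\|W_m\|-z_m\big)+\eta\\
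&\le\sum_i\Delta_iz_i^k+\gamma\big(\|W_m\|-z_m\big)+(\lambda+1)\eta .
\end{align*}
Since $(\lambda+1)\eta\le R/4$, substituting this in $\Phi$ proves the right inequality.

\emph{Halting.} We have $\Phi(\W^1)\ge-\lambda-\gamma$, while the right side of \eqref{eq:sandwich} is at most $\lambda+\gamma+R/4$. So \eqref{eq:sandwich} forces $n\le4(\lambda+\gamma)/R+3/2<n_0$. Hence $\W^{n_0}$ is not defined, and the run halts earlier.
\end{proof}

\subsection{Lower bounds on the height}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}(b)]
Let $s_1$ be defined by $\theta(s_1)=\lambda$, as in Lemma~\ref{lem:type}. Decreasing $\eps$ strengthens the claim, so assume $\eps<1-s_1$. Put
\[
q(s)=\lambda(1-s^k)-\gamma(1-s)=\int_s^1(\lambda ky^{k-1}-\gamma)\,dy .
\]
The integrand is positive for $y>s_1$, so $q$ is positive and decreasing on $[s_1,1)$. Choose $\eta$ in \eqref{eq:const} so small that also $(\lambda+1)\eta<q(1-\eps)$, and set $\kappa=\eta/2$. By Lemma~\ref{lem:good}, it suffices to treat an instance satisfying \eqref{eq:scopes}, a $(K,\eta)$-good solution $\sigma$, and a solution $\tau$ with $s:=\|\sigma\cap\tau\|\le1-\eps$.

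First apply \eqref{eq:good} to the family $\{\sigma,\tau\}$ with $W=\tau$. By \eqref{eq:scopes}, this gives $\lambda(1-s^k-\eta)\le\gamma(1-s)+\eta$. Thus $q(s)<q(1-\eps)$, which is impossible for $s\in[s_1,1-\eps]$. We conclude that
\begin{equation}\label{eq:far}
\|\sigma\cap\tau\|<s_1 .
\end{equation}

Suppose that a path from $x_0=\tau$ to $x_L=\sigma$ has height at most $(\hg-\eps)M$, and take the run of Lemma~\ref{lem:run}. In $\W^1$ every pair equals $(\tau,s_1)$. All tuples of $\T(\tau)$ have cost $\lambda$, so $\Phi(\W^1)=q(s_1)$. By \eqref{eq:far}, $\W^1$ has an exit time. The run therefore halts at some $n\ge2$, and
\begin{equation}\label{eq:gain}
\Phi(\W^n)\ge q(s_1)+R/2 .
\end{equation}

Let $j=j_n$ and consider the right side of \eqref{eq:sandwich}. For $i<j$ the pair $(W_i,b_i)$ is inherited from $\W^{n-1}$, so \eqref{eq:inv} with $u=L$ gives $z_i\le b_i$. For $i\ge j$ we have $z_i=z_m$ and $b_i=s_j$. Since the run halts, $s_j<z_m\le1$. Hence
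\[
\Phi(\W^n)-\frac R4\ \le\ \theta_j(z_m^k-s_j^k)-\gamma(z_m-s_j)\ \le\ \int_{s_j}^{z_m}(\lambda ky^{k-1}-\gamma)\,dy\ \le\ q(s_1).
\]
This contradicts \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renew}(b)]
Take $\ell=n_0$. W.h.p.\ \eqref{eq:scopes} holds and $\sigma=\emptyset$ is $(K,\eta)$-good. Consider any run on a path that renews $n_0$ times. We claim that $t_n$ exists and $t_n\le T_n$ for all $n\le n_0$. This holds for $n=0$. If it holds up to $n-1$, the set $W_m$ of $\W^n$ is a union of assignments $x_t$ with $t\le T_{n-1}$. It is therefore disjoint from every $x_u$ with $u\ge T_n$, which proves the claim. So no run halts before $n_0$. By Lemma~\ref{lem:run}, the height of the path exceeds $(\hg-\eps)M$.
\end{proof}

\subsection{Paths at the greedy energy}\label{sec:upper}

In this subsection the parameters are arbitrary, and we may assume $\eps<1-p$. The idea is to release the variables of a solution one at a time and to assign the released variables greedily. We use a greedy rule with a bounded number of rounds, so that each release changes few values.

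Split the variables into $J$ consecutive blocks $V_1,\dots,V_J$ whose sizes differ by at most one. A variable $v$ \emph{owns} a constraint if $v$ is in its scope and the other variables of the scope lie in earlier blocks. A constraint has at most one owner. Fix $\ell\ge0$ and disjoint sets $D_0,\dots,D_\ell\subseteq D$ of size $\lfloor d/(\ell+1)\rfloor$. Call an assignment \emph{locally greedy} if every variable $v$ satisfies one of two conditions:
\begin{itemize}
\item none of the constraints owned by $v$ is violated;
\item for some $\nu$, changing $v$ to a value in $D_\nu$ cannot reduce the number of violated constraints owned by $v$.
\end{itemize}

\begin{lemma}\label{lem:greedy}
If $J$ is a large enough constant, then w.h.p.\ every locally greedy assignment has energy at most $(\hg+\eps/2)M$.
\end{lemma}

\begin{proof}
For $2\le i\le J$ put $y_i=(i-1)/J$ and $\phi_i=\psi(\theta(y_i))+\eps/4$. Then $\phi_i<1$ and $I(\phi_i)<\theta(y_i)$. The number $n_v$ of constraints owned by $v\in V_i$ is binomial with mean
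\[
(1+o(1))\,ky_i^{k-1}\frac MN=(1+o(1))\frac{\ln d}{\theta(y_i)} .
\]
Call $v$ \emph{regular} if $n_v$ is within $(\ln N)^{2/3}$ of its mean. By the inequalities of Chebyshev and Markov, w.h.p.\ all but $o(N)$ of the variables outside $V_1$ are regular.

Fix the scopes, a regular $v\in V_i$, an index $\nu$, and values for the other variables of the constraints owned by $v$. Test the values in $D_\nu$ one by one. Each test reveals one new tuple in each of the $n_v$ constraints. Given the earlier tests, these tuples are forbidden independently, each with probability at most $p'=pd^k/(d^k-d)=p+o(1)$. By Stirling's formula, the tested value violates at most $\phi_in_v$ of the constraints with conditional probability at least
\[
\Pr\big(\mathrm{Bin}(n_v,p')\le\phi_in_v\big)\ \ge\ e^{-n_v(I(\phi_i)+o(1))}\ \ge\ d^{\,\delta-1}
\]
for some constant $\delta>0$. So all the tests fail with probability at most $\exp(-\Omega(d^{\,\delta}))$. There are only $e^{O(\ln^2N)}$ choices of $v$, $\nu$ and the other values. Hence w.h.p.\ some test succeeds for every choice.

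On this event, in any locally greedy assignment, each regular $v\in V_i$ owns at least $(1-\phi_i)n_v$ satisfied constraints. The fraction of satisfied constraints is thus at least
\[
\frac1J\sum_{i=2}^J(1-\phi_i)\,ky_i^{k-1}-o(1).
\]
As $J\to\infty$, this Riemann sum tends to $1-\hg-\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:barrier}(a) and \ref{thm:renew}(a)]
Give each variable an \emph{instruction}, which is either a prescribed value or an index $\nu$. A variable with instruction $\nu$ takes the value in $D_\nu$ that violates the fewest of the constraints it owns, with ties broken by a fixed order. Executing the instructions block by block produces an assignment.

Suppose that the instruction of one variable is changed. Any other variable can change its value only if it shares a scope with a changed variable in an earlier block. There are $J$ blocks and all degrees are $O(\ln N)$, so $O(\ln^JN)$ values change. Making these changes one at a time gives a path between the two assignments along which the energy varies by $O(\ln^{J+1}N)=o(M)$. If both assignments are locally greedy, Lemma~\ref{lem:greedy} bounds the height of this path by $(\hg+\eps)M$.

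For Theorem~\ref{thm:barrier}(a) take $\ell=0$, and let $\sigma$ be any solution. For $n=N,N-1,\dots,0$, prescribe the values of $\sigma$ on the variables $1,\dots,n$ and give the other variables the index $0$. A constraint owned by a variable $v\le n$ has its scope in $\{1,\dots,n\}$, so it is satisfied. All these assignments are therefore locally greedy. The first is $\sigma$, and the last does not depend on $\sigma$. Any two solutions are thus joined through this last assignment at height at most $(\hg+\eps)M$.

For Theorem~\ref{thm:renew}(a), start with every instruction equal to the index $0$. In stage $\nu=1,\dots,\ell$, change the instructions from $\nu-1$ to $\nu$ one at a time, and let $T_\nu$ be the time at which the stage ends. Every assignment produced by such instructions is locally greedy. Up to time $T_{\nu-1}$ the path uses only values in $D_0\cup\dots\cup D_{\nu-1}$. From time $T_\nu$ on it uses only values in $D_\nu\cup\dots\cup D_\ell$. So the path renews $\ell$ times.
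\end{proof}

For fixed $\eps$ and $\ell$, these paths have $N(\ln N)^{O(1)}$ steps. They can be computed in polynomial time, given the two solutions in the case of Theorem~\ref{thm:barrier}(a).

\subsection{Number of clusters}

We now prove Corollary~\ref{cor:count} and the last sentence of Theorem~\ref{thm:barrier}. Assume \eqref{eq:cond}. A Hamming ball of radius $\eps N$ contains at most $2^Nd^{\,\eps N}$ assignments. By \eqref{eq:X}, w.h.p.
\[
\ln X=\big(\alpha+r\ln(1-p)+o(1)\big)N\ln N,
\]
and $\alpha+r\ln(1-p)>0$. For small $\eps$, two independent random solutions are therefore at distance at least $\eps N$ w.h.p. Parts (a) and (b) of Theorem~\ref{thm:barrier} then give $B(\sigma,\tau)/M\to\hg$.

If $h>\hg$, part (a) gives $\mathcal N(h)=1$ w.h.p. Let $0\le h<\hg$ and $0<\eps<\hg-h$. By part (b), w.h.p.\ at least half of the solutions have their whole equivalence class within distance $\eps N$ of themselves. Hence
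\[
\frac{X}{2^{N+1}d^{\,\eps N}}\ \le\ \mathcal N(h)\ \le\ X .
\]
Since $\eps$ is arbitrary, the corollary follows.

\section{Conclusion and discussion}\label{sec:end}

Under \eqref{eq:cond} and for $r>r^*/k$, the clustering of model RB survives a positive fraction of violated constraints, and the critical fraction is $\hg$. Below it, almost every solution is cut off from all solutions at linear distance. Above it, a single class remains. To leading order, an optimal way to pass between two typical solutions is to abandon the first one entirely, move to a greedy assignment, and build up the second. The pair count underestimates this barrier at every such density.

The authors of \cite{XZLG} expected the growing degrees of model RB to affect its phase transitions. This feature is what makes our lower bound sharp. Since $M/N\to\infty$, the $e^{O(N)}$ intersection patterns of boundedly many assignments are negligible in Lemma~\ref{lem:good}. With fixed domains and bounded average degree they are not negligible, and our proof does not apply.

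Several questions remain. Theorem~\ref{thm:barrier}(b) says nothing about the barrier between two exceptional solutions. We have not treated endpoints drawn at positive temperature, nor the time that a stochastic dynamics needs to cross the barrier, which also depends on entropy. Finally, Theorem~\ref{thm:renew} gives $\hg$ a geometric meaning, but it does not show that efficient algorithms cannot reach lower energies.

\appendix

\section{Convexity of $\psi$}\label{app:convex}

On $(0,p)$ we have $I'<0$ and $I''>0$, and $I'(f)\to-\infty$ as $f\to0$. Hence $\psi''=-I''/(I')^3>0$ on $(0,\lambda)$, and both $\psi$ and $\psi'$ vanish at $\lambda$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\psi(c)=\int_0^\lambda(y-c)_+\,\psi''(y)\,dy\qquad(c\ge0),
\end{equation}
where the case $c=0$ follows by monotone convergence. Let $S$ be a random variable with density $ks^{k-1}$ on $(0,1)$, and let $Y=\theta(S)$. Then $Y\ge\gamma/k$, $\hg=\E\psi(Y)$ and
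\begin{equation}\label{eq:Y}
\E\big[Y\mathbf 1_{S>s}\big]=\gamma(1-s),\qquad \E\min\{Y,\theta(s)\}=\theta(s)s^k+\gamma(1-s).
\end{equation}
Throughout this appendix $r>r^*/k$, that is, $\gamma/k<\lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:type}]
Let $\mu=\int_{\gamma/k}^\lambda\psi''(y)\,dy=-\psi'(\gamma/k)$, which is positive and finite, and set $R=\eps/(2\mu)$. Choose $\lambda=\theta_1>\dots>\theta_m>\gamma/k$ so that every point of $[\gamma/k,\lambda]$ is within $R$ of some $\theta_j$. Define $s_j\in(0,1)$ by $\theta(s_j)=\theta_j$.

Given $\F$ and $x$, put
\[
G(y)=\frac1M\sum_{\xi\in\T(x)}\min\{c(\xi),y\}-\E\min\{Y,y\}.
\]
Restricting the integral \eqref{eq:taylor} to $[\gamma/k,\lambda]$ does not change $\psi(Y)$, and can only decrease $\psi(c(\xi))$. Using \eqref{eq:energy} and the identity $(y-c)_+=y-\min\{c,y\}$, we obtain
\[
\eps\ \le\ \E\psi(Y)-\frac1M\sum_{\xi\in\T(x)}\psi(c(\xi))\ \le\ \int_{\gamma/k}^\lambda G(y)\,\psi''(y)\,dy .
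\]
So $G(y)\ge2R$ for some $y\in[\gamma/k,\lambda]$. The function $G$ is $1$-Lipschitz, being the difference of two nondecreasing $1$-Lipschitz functions. Hence $G(\theta_j)\ge R$ for some $j$. By \eqref{eq:Y}, this is \eqref{eq:type}.
\end{proof}

Next we compare \eqref{eq:pair} with $\hg$. By \eqref{eq:Y} and Jensen's inequality, for $0\le s<1$,
\[
(1-s^k)\,\psi\Big(\frac{\gamma(1-s)}{1-s^k}\Big)=\Pr(S>s)\,\psi\big(\E[Y\mid S>s]\big)\ <\ \E\big[\psi(Y)\mathbf 1_{S>s}\big]\ \le\ \hg .
\]
The inequality is strict because the conditional law of $Y$ has positive density just above $\gamma/k$, where $\psi$ is strictly convex. The left side extends continuously to $s=1$ with value $0$, so its supremum over $[0,1]$ is attained. Therefore $h_{\mathrm{pair}}<\hg$.

\section{Energy of the greedy algorithm}\label{app:greedy}

Consider the algorithm of Sec.~\ref{sec:model}, with ties broken by a fixed order. Let $n_v$ now be the number of constraints whose largest variable is $v$, and let $H_v$ be the number of these that the output violates. Fix $s\in(0,1)$ and $v=\lceil sN\rceil$. W.h.p.\ $n_v=(1+o(1))\ln d/\theta(s)$. Given the scopes, the forbidden sets of these constraints are independent of the values chosen before $v$.

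If $0\le\phi<\psi(\theta(s))$, then $I(\phi)>\theta(s)$. By the Chernoff bound, the probability that some value of $v$ violates at most $\phi n_v$ of the constraints is at most $d\,e^{-n_vI(\phi)}\to0$. If $\psi(\theta(s))<\phi<1$, the testing argument of Lemma~\ref{lem:greedy} shows that such a value exists w.h.p. Thus
\[
\frac NM\,H_v\to ks^{k-1}\psi(\theta(s))\quad\text{in probability.}
\]
We have $H_v\le n_v$, and the second moments of $Nn_v/M$ are bounded uniformly in $v$ and $N$. So the convergence also holds in $L^1$, and we may integrate over $s$ by bounded convergence. This gives $\sum_vH_v/M\to\hg$ in probability.

\end{document}
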